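\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\card}{card}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Enhanced multiplier rules]{Enhanced multiplier rules for infinite-dimensional problems under sharp differentiability assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove multiplier rules for problems with finitely many inequality and equality constraints on a convex subset of a normed space. With $q$ equations, the objective and the inequality constraints need only be differentiable at the solution along subspaces of dimension $q+1$. The equations need only be differentiable there along subspaces of dimension $q$, and continuous along affine subspaces of dimension $q$. None of these three dimensions can be lowered. We also strengthen the conclusion: the enhanced Fritz John conditions of Hestenes and Bertsekas--Ozdaglar, and the Karush--Kuhn--Tucker rule under quasinormality, hold with derivatives taken at the solution alone and with no Lipschitz assumption.
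\end{abstract}
\maketitle

\section{Introduction}

We strengthen the conclusions and weaken the assumptions of the Fritz John and Karush--Kuhn--Tucker theorems for problems in a normed space which have finitely many constraints and whose data are differentiable at the solution only.

Halkin \cite{Ha} and Michel \cite{Mi} showed that continuous differentiability is not needed in the multiplier rule: Fr\'echet differentiability at the solution and continuity around it are enough; see also \cite{HR}. Blot \cite{Bl} removed the continuity around the solution for the objective and for the inequality constraints. For the equations it cannot simply be dropped \cite{Fe}. Our starting point is the theorem of Yilmaz \cite[Theorem 2.2]{Yi}, who extended Blot's rule to normed spaces and to Hadamard derivatives. Later, Bachir and Blot \cite{BB} treated infinitely many constraints, and Bachir and Lyu \cite{BL} used Dini derivatives for the objective and the inequalities, with smoother equations. For Lipschitz data, Ioffe \cite{Io} proved a rule with Michel--Penot subdifferentials, and Ye \cite{Ye} allowed a mixture of Lipschitz and differentiable functions.

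A Fritz John rule says nothing about the objective when the derivatives of the constraints already satisfy a multiplier relation among themselves. A second line of work addresses this defect. For continuously differentiable data in $\R^n$, Hestenes \cite{He} and Bertsekas and Ozdaglar \cite{BO} obtained \emph{enhanced} conditions. In the form given in \cite{BO}, the constraints with nonzero multipliers are violated simultaneously, with the signs prescribed by the multipliers, at points which tend to the solution and improve the objective. This gives the Karush--Kuhn--Tucker rule under \emph{quasinormality}, a condition weaker than that of Mangasarian and Fromovitz. Ye and Zhang \cite{YZ} and Guo, Ye and Zhang \cite{GYZ} extended the enhanced conditions to Lipschitz data; variants with other generalized derivatives are in \cite{KN,Lu}. The usual proof follows McShane \cite{Mc}: one writes optimality conditions at solutions of penalized problems and passes to the limit. It requires control of derivatives, or of subdifferentials, at points other than the solution. To our knowledge the enhanced conditions have not been obtained under assumptions of Halkin's type, even in $\R^n$.

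Our contributions are the following.
\begin{itemize}
\item We prove the enhanced conditions, and the Karush--Kuhn--Tucker rule under quasinormality, from first-order information at the solution alone. They concern all the equations and any chosen set of continuous active inequality constraints; a version holds for upper semicontinuous ones. The other functions may be discontinuous. A convex set constraint and one-sided concave approximations are allowed.
\item We replace Hadamard differentiability and local continuity by conditions on sections of fixed dimension. With $q$ equations, the dimensions are $q+1$ for the differentiability of the objective and of the inequalities, $q$ for the differentiability of the equations, and $q$ for their continuity. For instance, a single equation need only be G\^ateaux differentiable at the solution and continuous on lines.
\item We prove, for every $q$, that these dimensions are exact. If one of them is lowered for just one function, even the classical Lagrange rule fails, although all the other functions are polynomials.
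\end{itemize}
Infinitely many constraints and nonconvex set constraints, which some of the papers above allow, are not considered here.

Several ingredients are borrowed. Differentiation along finite-dimensional simplices and one-sided convex approximation go back to Halkin and Neustadt \cite{HN} and Pshenichnyi \cite{Ps}, and the proof in \cite{Yi} also works on a polytope. Thus it is known that finite-dimensional sections suffice for the classical conclusion; our claims are the enhanced conclusion and the exact dimensions. As in \cite{Mi,Yi}, we rely on a fixed-point theorem. We apply it, however, to the normalized vector of constraint violations, after a continuous selection in the spirit of Browder \cite{Br}.

Section 2 contains the three main theorems. Section 3 gives the precise definitions and the two classical tools that we use. Section 4 treats inequality constraints. In Section 5 we split each equation into two inequalities, and the enhanced conclusion prevents their multipliers from cancelling. Section 6 contains the counterexamples.

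\section{Statements of the Main Results}

Let $E$ be a real normed space and $X$ a nonempty convex subset of $E$. All the functions below map $X$ into $\R$, and $m,p,q\in\N=\{0,1,2,\dots\}$. We study the problems
\[
({\mathcal I})\
\left\{
\begin{array}{cl}
\text{Maximize} & f_0(x)\\
\text{subject to} & x\in X,\\
 & f_i(x)\ge 0\quad (1\le i\le m)
\end{array}\right.
\]
and
\[
({\mathcal P})\
\left\{
\begin{array}{cl}
\text{Maximize} & f(x)\\
\text{subject to} & x\in X,\\
 & g_i(x)\ge 0\quad (1\le i\le p),\\
 & h_j(x)=0\quad (1\le j\le q).
\end{array}\right.
\]
Local solutions, and problems posed on an open set, are covered by restricting to a small ball around the solution $\hat x$. We write $T:=X-\hat x$ and $s^-:=\max\{-s,0\}$, and $\|\cdot\|_1$ is the sum of the absolute values of the coordinates.

The regularity notions are defined in Definition \ref{def}. Informally, \emph{$k$-differentiable} and \emph{$k$-lower semicontinuous} at $\hat x$ refer to sections of dimension $k$ through $\hat x$. A \emph{$k$-minorant} is a concave first-order lower estimate on such sections. A function is \emph{$k$-continuous} when it is continuous along all affine subspaces of dimension at most $k$. A Hadamard differentiable function is $k$-differentiable for every $k$, and its derivative is a $k$-minorant.

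\begin{theorem}\label{th1}
Let $\hat x$ solve $({\mathcal I})$ and put $S:=\{i\in\{1,\dots,m\}: f_i(\hat x)=0\}$. Let $J\subset S$ and $d\in\N$, and suppose the following.
\begin{itemize}
\item[(i)] At each point of $X$, at most $d$ of the functions $f_j$, $j\in J$, are negative.
\item[(ii)] For $i\in\{0\}\cup(S\setminus J)$, $f_i$ has a $(d+1)$-minorant $\pi_i$ at $\hat x$.
\item[(iii)] For $i\in\{1,\dots,m\}\setminus S$, $f_i$ is $(d+1)$-lower semicontinuous at $\hat x$.
\item[(iv)] For $j\in J$, $f_j$ has a $d$-minorant $\pi_j$ at $\hat x$, and $r_j:X\to\R_+$ is a $d$-continuous function such that $r_j(x)>0$ if and only if $f_j(x)<0$.
\end{itemize}
Put $r:=(r_j)_{j\in J}$. Then there are $\lambda_0,\dots,\lambda_m\in\R_+$ with these properties.
\begin{itemize}
\item[(a)] They are not all zero.
\item[(b)] $\lambda_if_i(\hat x)=0$ for $1\le i\le m$.
\item[(c)] $\lambda_0\pi_0(v)+\sum_{i\in S}\lambda_i\pi_i(v)\le 0$ for every $v\in T$.
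\item[(d)] If $\lambda_J:=(\lambda_j)_{j\in J}\ne0$, there is a sequence $x_n\to\hat x$ in $X$ such that $f_0(x_n)>f_0(\hat x)$, $f_i(x_n)>0$ for $i\in\{1,\dots,m\}\setminus J$, $r(x_n)\neq0$, and
\[
\frac{r(x_n)}{\|r(x_n)\|_1}\longrightarrow\frac{\lambda_J}{\|\lambda_J\|_1}.
\]
\end{itemize}
Suppose also that
\begin{itemize}
\item[(v)] there is no $\alpha\in\R_+^S\setminus\{0\}$ such that $\sum_{i\in S}\alpha_i\pi_i\le0$ on $T$ and $\hat x$ lies in the closure of $\{x\in X: f_j(x)<0\text{ for all }j\in J\text{ with }\alpha_j>0\}$.
\end{itemize}
Then the multipliers can be chosen so that, in addition,
\begin{itemize}
\item[(e)] $\lambda_0=1$.
\end{itemize}
\end{theorem}

If $f_j$ is $d$-continuous, one may take $r_j=f_j^-$. If $f_j$ is only upper semicontinuous on $X$, one may take for $r_j$ the distance to the nonempty, relatively closed set $\{x\in X:f_j(x)\ge0\}$.

\begin{theorem}\label{th2}
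Let $\hat x$ solve $({\mathcal P})$ and put $S:=\{i\in\{1,\dots,p\}: g_i(\hat x)=0\}$. Let $J\subset S$, possibly empty, put $d:=q+\card J$, and suppose the following.
\begin{itemize}
\item[(i)] $f$ and the $g_i$, $i\in S\setminus J$, are $(d+1)$-differentiable at $\hat x$.
\item[(ii)] The $g_i$, $i\notin S$, are $(d+1)$-lower semicontinuous at $\hat x$.
\item[(iii)] $h_1,\dots,h_q$ and the $g_i$, $i\in J$, are $d$-differentiable at $\hat x$ and $d$-continuous.
\end{itemize}
Put $V(x):=\big((g_i(x)^-)_{i\in J},(-h_j(x))_{1\le j\le q}\big)$. Then there are $\lambda_0,\dots,\lambda_p\in\R_+$ and $\mu_1,\dots,\mu_q\in\R$ with these properties.
\begin{itemize}
\item[(a)] They are not all zero.
\item[(b)] $\lambda_ig_i(\hat x)=0$ for $1\le i\le p$.
\item[(c)] The linear functional
\[
\lambda_0Df(\hat x)+\sum_{i\in S}\lambda_iDg_i(\hat x)+\sum_{j=1}^q\mu_jDh_j(\hat x)
\]
is nonpositive on $T$. It is zero if $\hat x$ is interior to $X$.
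\item[(d)] If $\nu:=\big((\lambda_i)_{i\in J},(\mu_j)_{1\le j\le q}\big)\neq0$, there is a sequence $x_n\to\hat x$ in $X$ such that $f(x_n)>f(\hat x)$, $g_i(x_n)>0$ for $i\notin J$, $V(x_n)\ne0$, and
\[
\frac{V(x_n)}{\|V(x_n)\|_1}\longrightarrow\frac{\nu}{\|\nu\|_1}.
\]
\end{itemize}
Suppose also that the following quasinormality condition holds:
\begin{itemize}
\item[(iv)] there is no nonzero $(\alpha,\beta)\in\R_+^S\times\R^q$ such that
\[
\sum_{i\in S}\alpha_iDg_i(\hat x)+\sum_{j=1}^q\beta_jDh_j(\hat x)\le0\quad\text{on }T
\]
and such that every neighborhood of $\hat x$ contains a point $x\in X$ at which $g_i(x)<0$ for all $i\in J$ with $\alpha_i>0$, and $\beta_jh_j(x)<0$ for all $j$ with $\beta_j\ne0$.
\end{itemize}
Then the multipliers can be chosen so that, in addition,
\begin{itemize}
\item[(e)] $\lambda_0=1$.
\end{itemize}
\end{theorem}

By (d), the constraints corresponding to nonzero entries of $\nu$ are all violated at $x_n$ for large $n$, by comparable amounts, and every other violation is negligible with respect to these. This is the enhanced condition of \cite{BO}. For $J=\emptyset$ we have $d=q$, and the next theorem shows that the resulting dimensions are optimal.

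\begin{theorem}\label{th3}
For integers $q,k_1,k_2\ge1$ and $k_3\ge0$, the following are equivalent.
\begin{itemize}
\item[(A)] Whenever $\hat x$ solves a problem $({\mathcal P})$ with $X=E$, $p=0$ and $q$ equations, $f$ is $k_1$-differentiable at $\hat x$, and each $h_j$ is $k_2$-differentiable at $\hat x$ and $k_3$-continuous, the functionals $Df(\hat x),Dh_1(\hat x),\dots,Dh_q(\hat x)$ are linearly dependent.
\item[(B)] $k_1\ge q+1$, $k_2\ge q$ and $k_3\ge q$.
\end{itemize}
When {\rm (B)} fails, there is a counterexample to {\rm (A)} in $E=\R^{q+1}$ in which all the functions but one are polynomials.
\end{theorem}

\begin{remark}
In \cite[Theorem 2.2]{Yi}, the functions $f$, $h_j$ and the active $g_i$ are Hadamard differentiable at $\hat x$, the $h_j$ are continuous near $\hat x$, and the inactive $g_i$ are lower semicontinuous and G\^ateaux differentiable at $\hat x$. These assumptions imply (i)--(iii) of Theorem \ref{th2} on a small ball $X$, with $J$ any set of active constraints that are continuous near $\hat x$. Hence (d) holds in that setting at no extra cost.

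To obtain $\lambda_0=1$, it is assumed in \cite{Yi} that the $Dh_j(\hat x)$ are independent and that some $w$ in their common kernel satisfies $Dg_i(\hat x)w>0$ for all $i\in S$. This implies (iv): the functional in (iv) must vanish, evaluation at $w$ gives $\alpha=0$, and independence gives $\beta=0$.

With $J=\emptyset$ and $d=0$, Theorem \ref{th1} gives \cite[Theorem 2.1]{Yi} without its lower semicontinuity assumption, because a G\^ateaux differentiable function is $1$-lower semicontinuous.
\end{remark}

\begin{example}
Let $X=E$, $\hat x=0$, and let $\ell_1,\ell_2$ be independent bounded linear functionals. Let $f_1,f_2$ be continuous with $f_i(x)=\ell_i(x)+o(\|x\|)$. Let $b\ge0$ be upper semicontinuous with $b(0)=0$ and $b(x)=o(\|x\|)$, and put $f_3:=b-f_1-f_2$. These functions need not be Lipschitz near $0$, nor differentiable at any other point. The classical Fritz John conditions hold with the multipliers $(0,1,1,1)$ whatever the objective, and the qualification condition of \cite{Yi} fails. On the other hand, $f_1,f_2,f_3$ are never all negative, and every relation between their derivatives is a multiple of $(1,1,1)$. So Theorem \ref{th1} applies with $J=\{1,2,3\}$ and $d=2$, and (v) holds. It gives $\lambda_0=1$ for every $3$-differentiable objective for which $0$ is a solution.
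\end{example}

\section{Recalls and Notation}

We write $\R_+=[0,+\infty[$. On $\R^J$, for a finite set $J$, the usual scalar product is $\langle\cdot,\cdot\rangle$ and the maximum norm is $\|\cdot\|_\infty$. A \emph{$k$-hull} in a convex set $C$ is the convex hull of a nonempty set of at most $k$ points of $C$. There are no $0$-hulls, so conditions on them are void. Since $X$ is convex, $\hat x+tv\in X$ for all $v\in T$ and $t\in[0,1]$.

\begin{definition}\label{def}
Let $\varphi:X\to\R$, $\hat x\in X$ and $k\in\N$.
\begin{enumerate}
\item A concave function $\pi:T\to\R$ is a \emph{$k$-minorant} of $\varphi$ at $\hat x$ if, for every $k$-hull $K$ in $T$ and every $\eta>0$, there is $\tau\in\,]0,1]$ such that
\[
\varphi(\hat x+tv)-\varphi(\hat x)\ge t(\pi(v)-\eta)\qquad(v\in K,\ 0<t\le\tau).
\]
\item For $k\ge1$, $\varphi$ is \emph{$k$-differentiable} at $\hat x$ if there is a linear functional $\ell$ on $E$, not necessarily bounded, such that $\ell|_T$ is a $k$-minorant of $\varphi$ and $-\ell|_T$ is a $k$-minorant of $-\varphi$. Then $\ell$ is determined on $T$, and we write $D\varphi(\hat x):=\ell$.
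\item $\varphi$ is \emph{$k$-lower semicontinuous} at $\hat x$ if, for every $k$-hull $K$ in $T$ and every $\eta>0$, there is $\tau\in\,]0,1]$ such that $\varphi(\hat x+tv)\ge\varphi(\hat x)-\eta$ for $v\in K$ and $0<t\le\tau$.
\item $\varphi$ is \emph{$k$-continuous} if its restriction to $X\cap A$ is continuous for every affine subspace $A$ of $E$ of dimension at most $k$.
\end{enumerate}
\end{definition}

Each property becomes stronger as $k$ grows. Property (2) says that the quotients $(\varphi(\hat x+tv)-\varphi(\hat x))/t$ converge to $\ell(v)$ as $t\downarrow0$, uniformly on each $k$-hull. At an interior point, $1$-differentiability is therefore G\^ateaux differentiability without boundedness of the derivative. Hadamard differentiability gives uniform convergence on all compact sets, so it implies $k$-differentiability for every $k$.

\begin{lemma}\label{sections}
Let $\hat x$ be interior to $X$, let $k\ge1$ and let $\ell$ be a linear functional on $E$. Then $\varphi$ is $k$-differentiable at $\hat x$ with derivative $\ell$ if and only if, for every linear subspace $F$ with $\dim F\le k$, the restriction of $\varphi(\hat x+\cdot)$ to $F$ has the Fr\'echet derivative $\ell|_F$ at $0$.
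\end{lemma}

\begin{proof}
A $k$-hull is a bounded subset of a subspace of dimension at most $k$, so the condition is sufficient. Conversely, let $e_1,\dots,e_s$ be a basis of $F\neq\{0\}$, with $s\le k$, scaled so that $\pm e_i\in T$. The unit sphere of the associated norm $\|\cdot\|_1$ on $F$ is the union of the $2^s$ sets $\conv\{\epsilon_1e_1,\dots,\epsilon_se_s\}$, $\epsilon_i=\pm1$, which are $k$-hulls in $T$. Uniform convergence of the quotients on this sphere is Fr\'echet differentiability on $F$.
\end{proof}

Our first tool is the theorem of the alternative of Fan, Glicksberg and Hoffman \cite{FGH}.

\begin{theorem}\label{alt}
Let $C$ be a nonempty convex subset of a real vector space, and let $\varphi_1,\dots,\varphi_n:C\to\R$ be concave. If no point of $C$ makes all of them positive, there is $\alpha\in\R_+^n\setminus\{0\}$ such that $\sum_i\alpha_i\varphi_i\le0$ on $C$.
\end{theorem}

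The second is Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of $\R^n$ has a fixed point. We use it in the following form.

\begin{lemma}\label{fix}
Let $J$ be a nonempty finite set, let $d\ge1$, and put
\[
Q:=\{z\in\R_+^J:\ \|z\|_1\le1\text{ and $z$ has at most $d$ nonzero coordinates}\}.
\]
Every continuous map $\Psi:Q\to Q$ has a fixed point.
\end{lemma}

\begin{proof}
Let $B:=\{z\in\R_+^J:\|z\|_1\le1\}$. For $z\in B$, let $s(z)$ be the $(d+1)$-th largest coordinate of $z$, counted with multiplicity, with $s(z):=0$ if $\card J\le d$. The formula $P(z)_j:=\max\{z_j-s(z),0\}$ defines a continuous map $P:B\to Q$ which is the identity on $Q$. By Brouwer's theorem, $\Psi\circ P$ has a fixed point in $B$. This point lies in $Q$, so it is fixed by $\Psi$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Put $I:=\{0\}\cup(S\setminus J)$ and
\begin{align*}
W&:=\{v\in T:\ \pi_i(v)>0\text{ for all }i\in I\},\\
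U&:=\{x\in X:\ f_0(x)>f_0(\hat x),\ f_i(x)>0\text{ for all }i\in\{1,\dots,m\}\setminus J\}.
\end{align*}
The set $W$ is convex. If it is empty, Theorem \ref{alt} gives $(\lambda_i)_{i\in I}\in\R_+^I\setminus\{0\}$ with $\sum_{i\in I}\lambda_i\pi_i\le0$ on $T$. Setting the other multipliers equal to zero, we obtain (a), (b), (c), and (d) is void. Until the proof of (e), we therefore suppose $W\ne\emptyset$.

\subsection{To delete the constraints outside $J$}

\begin{lemma}\label{inside}
If $K$ is a $(d+1)$-hull in $W$, then $\hat x+tK\subset U$ for all sufficiently small $t>0$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be such that $\pi_i\ge2\eta$ at the finitely many points generating $K$, for all $i\in I$. By concavity, $\pi_i\ge2\eta$ on $K$. By (ii), for small $t$ we have $f_i(\hat x+tv)\ge f_i(\hat x)+t\eta$ for all $v\in K$ and $i\in I$. By (iii), for small $t$ we have $f_i(\hat x+tv)\ge f_i(\hat x)/2>0$ for all $v\in K$ and $i\in\{1,\dots,m\}\setminus S$.
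\end{proof}

Taking for $K$ a single point, we see that $\hat x$ lies in the closure of $U$. Since $\hat x$ solves $({\mathcal I})$, every point of $U$ violates a constraint whose index is in $J$. Hence $J\neq\emptyset$, $d\ge1$, and $r$ does not vanish on $U$. Let $Q$ be as in Lemma \ref{fix}, and let $\Delta$ be the compact set $\{a\in Q:\|a\|_1=1\}$. By (i) and (iv) we may define
\[
\rho:U\to\Delta,\qquad \rho(x):=\frac{r(x)}{\|r(x)\|_1}.
\]
The set
\[
\Lambda:=\bigcap_{n\ge1}\overline{\{\rho(x):\ x\in U,\ \|x-\hat x\|\le1/n\}}
\]
is a nonempty compact subset of $\Delta$. It consists of the limits of the convergent sequences $\rho(x_n)$ with $x_n\in U$ and $x_n\to\hat x$.

\subsection{To select a direction of violation}

For $v\in T$, write $\Pi(v):=(\pi_j(v))_{j\in J}$. The function $\langle a,\Pi(\cdot)\rangle$ is concave for each $a\in\Delta$.

\begin{lemma}\label{key}
There is $\bar a\in\Lambda$ such that $\langle\bar a,\Pi(v)\rangle\le0$ for every $v\in W$.
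\end{lemma}

\begin{proof}
Suppose that no such $\bar a$ exists.

\smallskip
\emph{Step 1: finitely many directions.}
The open sets $\{a\in\R^J:\langle a,\Pi(w)\rangle>0\}$, $w\in W$, cover $\Lambda$. By compactness there are $w_1,\dots,w_N\in W$ such that
\[
\gamma(a):=\max_{1\le l\le N}\langle a,\Pi(w_l)\rangle
\]
is positive on $\Lambda$. Put
\[
c:=\tfrac13\min_\Lambda\gamma>0,\qquad M:=\max_{1\le l\le N}\|\Pi(w_l)\|_\infty>0 .
\]
The function $\gamma$ and the functions $\langle\cdot,\Pi(w_l)\rangle$ are $M$-Lipschitz for $\|\cdot\|_1$. There is $\varepsilon>0$ such that
\begin{equation}\label{near}
\gamma(\rho(x))>2c\qquad(x\in U,\ \|x-\hat x\|\le\varepsilon).
\end{equation}
Otherwise some sequence $x_n\to\hat x$ in $U$ would satisfy $\gamma(\rho(x_n))\le2c$, and a cluster point of $\rho(x_n)$ would be a point of $\Lambda$ at which $\gamma\le2c$.

\smallskip
\emph{Step 2: a piecewise affine selection.}
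The set $\Delta$ is the union of those faces of the standard simplex of $\R^J$ which have at most $d$ vertices. Repeated barycentric subdivision gives a finite triangulation $\mathcal K$ of $\Delta$ whose simplices have at most $d$ vertices and have $\|\cdot\|_1$-diameter at most $c/(2M)$. For each vertex $b$ of $\mathcal K$, choose $w(b)\in\{w_1,\dots,w_N\}$ with $\langle b,\Pi(w(b))\rangle=\gamma(b)$. Let $\Phi:\Delta\to W$ be the map which is affine on each simplex of $\mathcal K$ and sends each vertex $b$ to $w(b)$.

If $a$ belongs to $\sigma\in\mathcal K$ and $b$ is a vertex of $\sigma$, then
\[
\langle a,\Pi(w(b))\rangle\ge\gamma(b)-\frac c2\ge\gamma(a)-c .
\]
Since $\Phi(a)$ is a convex combination of these points $w(b)$, concavity gives
\begin{equation}\label{sel}
\langle a,\Pi(\Phi(a))\rangle\ge\gamma(a)-c\qquad(a\in\Delta).
\end{equation}

Extend $\Phi$ to $Q$ by
\[
\Phi(sa):=(1-s)w_1+s\Phi(a)\qquad(a\in\Delta,\ 0\le s\le1).
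\]
The set $Q$ is the union of the finitely many simplices $Q_\sigma:=\conv(\{0\}\cup\sigma)$, $\sigma\in\mathcal K$, and $\Phi$ is affine on each of them. Moreover, $\Phi(\sigma)$ is a $d$-hull in $W$, and $\Phi(Q_\sigma)$ is a $(d+1)$-hull in $W$.

\smallskip
\emph{Step 3: the choice of a scale.}
Apply Lemma \ref{inside} to each $\Phi(Q_\sigma)$, and apply the minorant property in (iv), with $\eta=c$, to each $\Phi(\sigma)$. There are finitely many such sets, they are bounded, and $f_j(\hat x)=0$ for $j\in J$. So we can fix $t\in\,]0,1]$ such that
\begin{equation}\label{scale1}
\hat x+t\Phi(z)\in U\quad\text{and}\quad\|t\Phi(z)\|\le\varepsilon\qquad(z\in Q),
\end{equation}
\begin{equation}\label{scale2}
f_j(\hat x+t\Phi(a))\ge t\big(\pi_j(\Phi(a))-c\big)\qquad(a\in\Delta,\ j\in J).
\end{equation}

\smallskip
\emph{Step 4: the fixed point.}
By \eqref{scale1}, the formula
\[
\Psi(z):=\rho(\hat x+t\Phi(z))
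\]
defines a map $\Psi:Q\to\Delta\subset Q$. For each $\sigma\in\mathcal K$, the set $\hat x+t\Phi(Q_\sigma)$ lies in $U$ and in an affine subspace of dimension at most $d$. On this set $r$ is continuous, by (iv), and does not vanish. Thus $\Psi$ is continuous on each of the finitely many closed sets $Q_\sigma$, hence on $Q$.

Lemma \ref{fix} gives $a\in Q$ with $\Psi(a)=a$; in particular $a\in\Delta$. Put $v:=\Phi(a)$ and $x:=\hat x+tv$, so that $a=\rho(x)$. From \eqref{scale1}, \eqref{near} and \eqref{sel} we get
\[
\langle a,\Pi(v)\rangle\ge\gamma(\rho(x))-c>c .
\]
On the other hand, if $a_j>0$ then $r_j(x)>0$, so $f_j(x)<0$, and \eqref{scale2} gives $\pi_j(v)<c$. As the $a_j$ are nonnegative with sum $1$, it follows that $\langle a,\Pi(v)\rangle<c$. The two inequalities are incompatible, and the lemma is proved.
\end{proof}

\subsection{Proof of (a), (b), (c), (d)}

Let $\bar a$ be given by Lemma \ref{key}. No point of $T$ makes all the concave functions $\pi_i$, $i\in I$, and $\langle\bar a,\Pi(\cdot)\rangle$ positive. By Theorem \ref{alt} there are $\lambda_i\ge0$, $i\in I$, and $\kappa\ge0$, not all zero, such that
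\[
\sum_{i\in I}\lambda_i\pi_i(v)+\kappa\sum_{j\in J}\bar a_j\pi_j(v)\le0\qquad(v\in T).
\]
Put $\lambda_j:=\kappa\bar a_j$ for $j\in J$, and $\lambda_i:=0$ for $i\in\{1,\dots,m\}\setminus S$. Then (b) and (c) hold, and so does (a), because $\|\lambda_J\|_1=\kappa$. If $\lambda_J\ne0$, then $\lambda_J/\|\lambda_J\|_1=\bar a\in\Lambda$. Hence there are $x_n\in U$ with $x_n\to\hat x$ and $\rho(x_n)\to\bar a$, which is (d).

\subsection{Proof of (e)}

Take multipliers satisfying (a)--(d), and suppose that (v) holds and $\lambda_0=0$. By (a), (b) and (c), the vector $\alpha:=(\lambda_i)_{i\in S}$ is nonzero and $\sum_{i\in S}\alpha_i\pi_i\le0$ on $T$. If $\lambda_J=0$, the set appearing in (v) is $X$, which contains $\hat x$. If $\lambda_J\neq0$, then by (d), for large $n$, we have $r_j(x_n)>0$ for every $j\in J$ with $\lambda_j>0$, so that $x_n$ belongs to that set. Both cases contradict (v). Thus $\lambda_0>0$, and division by $\lambda_0$ preserves (a)--(d). \qed

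\section{Proof of Theorem \ref{th2}}

\subsection{To split the equality constraints}

Put $m:=p+2q$ and
\[
f_0:=f,\qquad f_i:=g_i\quad(1\le i\le p),\qquad f_{p+j}:=h_j,\quad f_{p+q+j}:=-h_j\quad(1\le j\le q).
\]
Then $\hat x$ solves the corresponding problem $({\mathcal I})$. All the indices in
\[
J':=J\cup\{p+1,\dots,p+2q\}
\]
are active. Since $h_j$ and $-h_j$ are never both negative, at most $d=q+\card J$ of the functions $f_i$, $i\in J'$, are negative at any point. Take the derivatives as minorants, and take $r_i:=f_i^-$ for $i\in J'$. Assumptions (i)--(iv) of Theorem \ref{th1} then hold with $J'$ in place of $J$. Let $\lambda_0,\dots,\lambda_m$ be the multipliers given by that theorem, and put
\[
\mu_j:=\lambda_{p+j}-\lambda_{p+q+j}\qquad(1\le j\le q).
\]

\subsection{Proof of (a), (b), (c)}

If $\lambda_{p+j}$ and $\lambda_{p+q+j}$ were both positive, Theorem \ref{th1}(d) would give both $h_j(x_n)<0$ and $-h_j(x_n)<0$ for large $n$. Hence one of them is zero, and
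\begin{equation}\label{nocancel}
|\mu_j|=\lambda_{p+j}+\lambda_{p+q+j}.
\end{equation}
Therefore $\sum_{i=0}^p\lambda_i+\sum_{j=1}^q|\mu_j|=\sum_{i=0}^m\lambda_i>0$, which is (a). Assertion (b) and the inequality in (c) are those of Theorem \ref{th1}. If $\hat x$ is interior to $X$, then $T$ contains a ball centered at $0$, and a linear functional which is nonpositive on such a ball is zero.

\subsection{Proof of (d)}

Consider the linear map
\[
L:\R^J\times\R^q\times\R^q\to\R^J\times\R^q,\qquad L(y,z,z'):=(y,z-z').
\]
We have $L(\lambda_{J'})=\nu$, and $\|\nu\|_1=\|\lambda_{J'}\|_1$ by \eqref{nocancel}. Since $s^--(-s)^-=-s$ and $s^-+(-s)^-=|s|$, we also have $L(r(x))=V(x)$ and $\|V(x)\|_1=\|r(x)\|_1$. If $\nu\ne0$, then $\lambda_{J'}\ne0$, and applying $L$ to the limit in Theorem \ref{th1}(d) gives (d).

\subsection{Proof of (e)}

Suppose that (iv) holds and $\lambda_0=0$. By (a), (b) and (c), the pair $\alpha:=(\lambda_i)_{i\in S}$, $\beta:=(\mu_j)_{1\le j\le q}$ is nonzero and satisfies the inequality in (iv). The sign conditions in (iv) are void if $\nu=0$. If $\nu\neq0$, they hold at $x_n$ for all large $n$, by (d). This contradicts (iv). Hence $\lambda_0>0$, and we divide all the multipliers by $\lambda_0$. \qed

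\section{Proof of Theorem \ref{th3}}

Theorem \ref{th2} with $J=\emptyset$ shows that (B) implies (A). For the converse it suffices to give three counterexamples in $\R^{q+1}$, each with a single non-polynomial function: one with $k_1=q$, one with $k_2=q-1$ (when $q\ge2$), and one with $k_3=q-1$. In all of them $\hat x=0$, and the $q+1$ derivatives are the $q+1$ coordinate functionals, hence are linearly independent.

\subsection{A cusp that avoids every hyperplane}

We use a higher-dimensional form of the familiar function concentrated near a parabola. For $n\ge1$, put $\zeta_n(s):=(s,s^2,\dots,s^n)$.

\begin{lemma}\label{moment}
For every proper linear subspace $F$ of $\R^n$ there is $s_0>0$ such that
\[
\|y-\zeta_n(s)\|_\infty>s^{n+1}\qquad(y\in F,\ 0<s<s_0).
\]
\end{lemma}

\begin{proof}
Choose $\xi$ orthogonal to $F$ with $\|\xi\|_1=1$, and let $k$ be the first index with $\xi_k\ne0$. Suppose that $y\in F$, $0<s\le1$ and $\|y-\zeta_n(s)\|_\infty\le s^{n+1}$. From $\langle\xi,y\rangle=0$ we obtain
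\[
|\xi_k|s^k\le\sum_{j>k}|\xi_j|s^j+s^{n+1}\le2s^{k+1}.
\]
So $s_0:=|\xi_k|/2$ has the required property.
\end{proof}

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,+\infty[$. Define $\theta_n:\R^n\to[0,1]$ by
\[
\theta_n(y):=
\begin{cases}
\chi\Big(y_1^{-2n-2}\sum_{j=2}^n(y_j-y_1^j)^2\Big)&\text{if }y_1>0,\\
0&\text{if }y_1\le0.
\end{cases}
\]

\begin{lemma}\label{cusp}
We have $\theta_n(\zeta_n(s))=1$ for $s>0$, and $\theta_n(\zeta_n(s))=0$ for $s\le0$. The function $\theta_n$ is $C^\infty$ on $\R^n\setminus\{0\}$. Its restriction to any proper linear subspace vanishes near $0$.
\end{lemma}

\begin{proof}
The first assertion is immediate. If $\theta_n(y)\ne0$, then
\begin{equation}\label{support}
y_1>0\quad\text{and}\quad\|y-\zeta_n(y_1)\|_\infty\le y_1^{n+1}.
\end{equation}
A nonzero point with first coordinate $0$ has a neighborhood on which \eqref{support} fails, so $\theta_n$ vanishes near that point. Smoothness where $y_1\neq0$ is clear. The last assertion follows from \eqref{support} and Lemma \ref{moment} with $s=y_1$.
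\end{proof}

\subsection{Proof that $k_1\ge q+1$ is necessary}\label{ex1}

On $\R^{q+1}$, put
\[
f(y):=y_1\big(1-2\theta_{q+1}(y)\big),\qquad h_j(y):=y_{j+1}-y_1^{j+1}\quad(1\le j\le q).
\]
The feasible set is the curve $\zeta_{q+1}(\R)$, and $f(\zeta_{q+1}(s))=-|s|$. So $0$ is a solution. By Lemma \ref{cusp}, on each subspace of dimension at most $q$, the function $f$ coincides with $y_1$ near $0$. By Lemma \ref{sections}, $f$ is $q$-differentiable at $0$ with derivative $y\mapsto y_1$. The derivative of $h_j$ at $0$ is $y\mapsto y_{j+1}$. Thus (A) fails. Note that $f$ is even continuous on $\R^{q+1}$ and $C^\infty$ outside $0$.

\subsection{Proof that $k_2\ge q$ is necessary}

Let $q\ge2$. Write the points of $\R^{q+1}$ as $(u,w,z)\in\R\times\R\times\R^{q-1}$, and put $R:=(u^2+w^2)^{1/2}$. Define
\[
f:=u,\qquad h_j:=z_j-R^{2j}\quad(1\le j\le q-1),\qquad h_q:=(1-\omega)w+\omega R,
\]
where $\omega:=\chi\big(R^{-4q}\sum_{j<q}h_j^2\big)$ if $R>0$, and $\omega:=0$ if $R=0$. The functions $f,h_1,\dots,h_{q-1}$ are polynomials. Wherever $\omega\ne0$, we have
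\begin{equation}\label{support2}
R>0\quad\text{and}\quad\|z-\zeta_{q-1}(R^2)\|_\infty\le R^{2q}.
\end{equation}
So $\omega$ vanishes near every nonzero point with $R=0$, and $h_q$ is $C^\infty$ outside $0$. Since $|h_q|\le R$, it is also continuous at $0$.

Suppose that $h_1=\dots=h_{q-1}=0$ at some point. If $R>0$ there, then $\omega=1$ and $h_q=R>0$. If $R=0$, the point is $0$. Hence $0$ is the only feasible point, and it is a solution.

Let $F$ be a subspace with $\dim F\le q-1$, and let $F'\subset\R^{q-1}$ be its image under $(u,w,z)\mapsto z$. We claim that $R$ is bounded away from $0$ on the set of points of $F$ satisfying \eqref{support2}. If $F'\ne\R^{q-1}$, this follows from Lemma \ref{moment} with $n=q-1$ and $s=R^2$. If $F'=\R^{q-1}$, the projection is injective on $F$, so $R\le C\|z\|_\infty$ on $F$ for some $C>0$. When $R\le1$, \eqref{support2} gives $\|z\|_\infty\le2R^2$, and therefore $R\ge1/(2C)$. This proves the claim.

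It follows that $h_q=w$ near $0$ on $F$. By Lemma \ref{sections}, $h_q$ is $(q-1)$-differentiable at $0$. The derivatives of $f,h_1,\dots,h_q$ are the coordinates $u,z_1,\dots,z_{q-1},w$, so (A) fails.

\subsection{Proof that $k_3\ge q$ is necessary}

Write the points of $\R^{q+1}$ as $(u,y)\in\R\times\R^q$, and put
\[
f:=u,\qquad h_1:=y_1+u^2\big(2\theta_q(y)-1\big),\qquad h_j:=y_j-y_1^j\quad(2\le j\le q).
\]
At a feasible point we have $y=\zeta_q(s)$ with $s=y_1$. Then $h_1=s+u^2$ if $s>0$, and $h_1=s-u^2$ if $s\le0$. So $0$ is the only feasible point, and it is a solution. Since $|h_1-y_1|\le u^2$, the function $h_1$ is Fr\'echet differentiable at $0$. The derivatives of $f,h_1,\dots,h_q$ are the coordinates $u,y_1,\dots,y_q$.

It remains to check that $h_1$ is $(q-1)$-continuous. The map $(u,y)\mapsto y$ sends an affine subspace of dimension at most $q-1$ onto a proper affine subspace $A'$ of $\R^q$. By Lemma \ref{cusp}, $\theta_q$ is continuous at every nonzero point. If $0\in A'$, then $A'$ is a proper linear subspace, and $\theta_q$ vanishes near $0$ on it. So the restriction of $\theta_q$ to $A'$ is continuous, and $h_1$ is $(q-1)$-continuous. Thus (A) fails, and Theorem \ref{th3} is proved. \qed

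\begin{remark}
The dimension $q+1$ is also optimal for the inequality constraints in Theorem \ref{th2} with $J=\emptyset$. Keep the equations of Subsection \ref{ex1} and maximize $y_1$. Add either the active constraint $g_1:=y_1(1-2\theta_{q+1})\ge0$, which is $q$-differentiable at $0$ with derivative $y\mapsto y_1$, or the inactive constraint $g_1:=1-2\theta_{q+1}\ge0$, which is $q$-lower semicontinuous at $0$. In both cases the points $\zeta_{q+1}(s)$ with $s>0$ are infeasible, so $0$ is a solution. In both cases (b) and (c) force all the multipliers to vanish.
\end{remark}

\end{document}
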